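# The Price of Learning the Tree in Bayesian Network Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tree augmented naive Bayes (TAN) has only a constant factor more parameters than naive Bayes. We show that it can nevertheless require polynomially more data, under any learning method. We study $k$ equiprobable classes on $n$ attributes, each class generated by a tree network whose table entries are bounded below by a constant. Any two classes are at Bhattacharyya distance at least $\Delta$, where $\Delta$ lies between a large multiple of $\log k$ and $n^{1-\gamma}$ for a fixed $\gamma>0$. Up to constant factors and an additive $O(\log n)$, we determine how many examples per class are needed to classify with naive Bayes, with TAN, and with Chow–Liu multinets. For two classes and $\Delta=\sqrt n$, the answer is $O(\log n)$ if the tree is given and $\Theta(\sqrt n\log n)$ if it is not. Many classes remove this gap for TAN, but not for multinets. The maximum likelihood tree misses most of the gain. With $n$ classes and $\Delta=\sqrt n$, it can force an error of nearly one half or more at order $\sqrt n$ examples per class, whatever parameters are attached to it. A procedure that replaces logarithms of counts by harmonic numbers needs only $O(\log n)$.

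## 1. Introduction

The naive Bayesian classifier can be accurate long before it has learned the distribution of the data. When many attributes each carry a little evidence, the evidence adds up, while the errors in the estimated tables largely cancel. A few examples per class may then suffice for a model with very many parameters.

Friedman, Geiger, and Goldszmidt (1997) relax the independence assumption of naive Bayes by adding a tree of edges among the attributes. In a *TAN model*, all classes share one tree. In a *multinet*, which goes back to Chow and Liu (1968), each class has its own. Their procedure `Construct-TAN` finds the maximum likelihood tree in polynomial time. From experiments, they conclude that TAN keeps the robustness of naive Bayes. They also caution that a multinet, which divides the data among its trees, is more exposed to errors in the edge weights.

How much of the robustness of naive Bayes can a learner keep when it must find the tree? Results on density estimation suggest that it can keep almost all. For binary attributes, estimating a tree distribution to constant accuracy takes $\Omega(n)$ examples with the tree given (Devroye et al., 2020) and $O(n\log n)$ without it (Daskalakis & Pan, 2021).

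We show that classification behaves differently. Errors in the tables cancel, but an edge is of little use until it has been told apart from the other pairs of attributes. Our setting has equiprobable, well-separated classes, generated by tree networks whose table entries are bounded away from zero. In it we prove three results.

First, we give lower bounds for all learners, whatever their score, running time, or form of output. They show that an unknown tree can cost a factor of order $\sqrt n$ in sample size. In particular, maximizing the conditional likelihood cannot avoid this cost.

Second, we give a polynomial-time procedure that meets these bounds up to constant factors and an additive $O(\log n)$, for separations up to $n^{1-\gamma}$. It needs no bound on the degree of the tree and no minimum edge strength. The resulting rates measure the value of sharing a tree. For $k\ge\log n$, the cost per class of finding the tree is smaller for TAN than for a multinet by a factor of order $\sqrt{k\log n}$.

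Third, we construct examples on which `Construct-TAN` misses all but a logarithmic part of this saving. Averaging over classes reduces the variance of its edge weights but leaves their bias in place. A polynomial loss remains when all attributes are binary, so a penalty on the number of parameters is not a remedy.

Section 2 defines the problem and states the rates. Sections 3, 4, and 5 prove the three results in turn. Section 6 compares them with earlier work and examines the assumptions, and Section 7 concludes. Appendix A contains two estimates involving harmonic numbers.

## 2. Learning from separated classes

Let $A_1,\ldots,A_n$ be attributes, where $n\ge3$, each with a finite set of at least two values. The class variable $C$ is uniform on $\{1,\ldots,k\}$, where $k\ge2$. We write $P_c$ for the distribution of the attributes in class $c$. Logarithms are natural, and $KL$ denotes Kullback–Leibler divergence. We use standard information inequalities (Cover & Thomas, 1991) and concentration inequalities (Vershynin, 2018).

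Each $P_c$ is given by a rooted spanning tree $T_c$, with parent function $\pi_c$:

$$P_c(\mathbf x)=\prod_{i=1}^n\theta_{c,i}(x_i\mid x_{\pi_c(i)}),$$

where the factor of the root is unconditional. Throughout, we fix $0<\eta\le1/4$ and assume that *every table entry is at least $\eta$*. An attribute then has at most $1/\eta$ values. By generating parents before children, we see that each value of an attribute has probability at least $\eta$, and each joint value of two attributes has probability at least $\eta^2$.

We consider four families of models:

- In a *multinet*, the trees are arbitrary.
- In a *TAN model*, the trees coincide, although the tables vary with the class.
- In a *TAN model with given tree*, the learner is also told the tree.
- In a *naive Bayes model*, no table depends on the value of the parent.

A model is *$\Delta$-separated* if

$$\sum_{\mathbf x}\sqrt{P_c(\mathbf x)P_d(\mathbf x)}\le e^{-\Delta}\qquad\text{for all }c\ne d .$$

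Roughly, $\Delta$ is the amount of evidence that one instance carries about its class. If the attributes are independent and the distribution of each differs by about $\rho$ between two classes, then $\Delta$ is of order $n\rho^2$.

A learner knows the family, the value sets, and $\eta$. It receives a training set $D$ with $m$ independent examples from each class. Its *error* is the probability of misclassifying a fresh example, averaged over $D$. The *sample complexity* $m^*$ of a family is the least $m$ for which some learner has error at most $1/10$ on all its $\Delta$-separated models. We write

$$g(u)=\sqrt u+u .$$

Hidden constants depend only on $\eta$ and, where they appear, on $\gamma$ and $\varepsilon$.

**THEOREM 1** *Fix $0<\gamma<1$. There is a constant $\lambda$ such that, for all sufficiently large $n$ and all $k,\Delta$ with $\lambda\log k\le\Delta\le n^{1-\gamma}$, each family satisfies*

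$$\Omega(R)\le m^*\le O(R+\log n),$$

*with $R$ as in Table 1.*

*Table 1.* Examples needed per class.

| Family | $R$ | $m^*$ for $k=2$, $\Delta=\sqrt n$ | $m^*$ for $k=n$, $\Delta=\sqrt n$ |
|---|---|---|---|
| Naive Bayes, or TAN with given tree | $\dfrac{n\log k}{\Delta^2}$ | $O(\log n)$ | $\Theta(\log n)$ |
| TAN | $\dfrac{n\log k}{\Delta^2}+\dfrac n\Delta\,g\!\left(\dfrac{\log n}k\right)$ | $\Theta(\sqrt n\log n)$ | $\Theta(\log n)$ |
| Multinet | $\dfrac{n\log n}\Delta$ | $\Theta(\sqrt n\log n)$ | $\Theta(\sqrt n\log n)$ |

The cost of the tables falls as $1/\Delta^2$, while the cost of the tree falls only as $1/\Delta$. Theorem 1 follows from Theorems 2 and 3 below, because $\log(n/\Delta)\ge\gamma\log n$ and $n\log k/\Delta^2\le n/\Delta$ in the stated range.

## 3. Lower bounds for all learners

### 3.1. Models with many weak edges

Assume that $5\log k\le\Delta\le n/100$, and set

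$$\ell=\lceil n/3\rceil,\qquad\rho^2=8\Delta/\ell\le24\Delta/n<1/4 .$$

All attributes take values in $\{-1,1\}$. There are $\ell$ *sources* $X_1,\ldots,X_\ell$ and $\ell$ *dependents* $Y_1,\ldots,Y_\ell$. The remaining attributes are *spare*. Sources and spare attributes are independent fair coins. Given these, the dependents are independent, with

$$P_c(Y_i=y\mid\mathbf X=\mathbf x)=\tfrac12\bigl(1+\rho\,s_{c,i}\,y\,x_{J_{c,i}}\bigr).\tag{1}$$

We draw the signs $s_{c,i}\in\{-1,1\}$ independently and uniformly. Independently of the signs, we choose the parents in one of three ways.

- In the *multinet prior*, the $J_{c,i}$ are independent and uniform on $\{1,\ldots,\ell\}$.
- In the *TAN prior*, $J_{c,i}=J_i$ for all $c$, and the $J_i$ are independent and uniform.
- In the *naive Bayes prior*, $x_{J_{c,i}}$ is replaced by $1$.

To obtain a spanning tree, link the parentless attributes in a chain whose tables ignore the parent. All table entries are at least $1/4$.

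**LEMMA 1** *For any fixed parents, and also under the naive Bayes prior, the random signs give a $\Delta$-separated model with probability at least $9/10$.*

**Proof:** Fix $c\ne d$ and the values of the sources. Each dependent contributes to $\sum\sqrt{P_cP_d}$ a factor that equals $1$ or $\sqrt{1-\rho^2}$. Over the choice of signs, these factors are independent and take each value with probability $1/2$. Hence

$$E\sum\sqrt{P_cP_d}=\Bigl(\frac{1+\sqrt{1-\rho^2}}2\Bigr)^\ell\le e^{-\ell\rho^2/4}=e^{-2\Delta}.$$

By Markov's inequality, separation fails for some pair with probability at most $k^2e^{-\Delta}/2\le1/16$. ■

### 3.2. What the training set reveals

It is not enough to show that the tree cannot be recovered, since a learner might classify well by averaging over many trees. We therefore bound the information that a test example carries about its class, given the training set.

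**THEOREM 2** *Let $5\log k\le\Delta\le n/2500^2$ and $L=\log(n/\Delta)$. Suppose that a learner has error at most $1/10$ on all $\Delta$-separated models of a family that have binary attributes and table entries at least $1/4$. Then $m\ge n\log k/(2304\Delta^2)$. Moreover,*

$$m\ge\frac n{72\Delta}\,g(L/k)\ \text{ for TAN models},\qquad m\ge\frac n{72\Delta}\,g(L)\ \text{ for multinets}.$$

**Proof:** Draw the model from one of the three priors. Let $\bar P_c(\cdot\mid D)$ be the posterior mean of $P_c$, let $U$ be the uniform distribution, and put

$$\Gamma=\frac1k\sum_cE\,KL\bigl(\bar P_c(\cdot\mid D)\,\|\,U\bigr).$$

This is the divergence between the actual experiment, in which we record $D$, the test class, and the test attributes, and one in which the test attributes are replaced by fair coins. In the first experiment, the learner is right with probability at least $0.81>3/4$, by Lemma 1. In the second, it is right with probability $1/k$. The data processing inequality gives

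$$\Gamma\ge\tfrac34\log\frac{3k}4+\tfrac14\log\frac k{4(k-1)}\ge\tfrac16\log k .\tag{2}$$

For the last step, the middle expression exceeds $0.13$ when $k=2$, and exceeds $\frac34\log k-0.57$ when $k\ge3$.

We now bound $\Gamma$ from above. Both the prior and the likelihood factor over the dependents. The unknowns attached to different dependents are therefore independent given $D$. We also use the fact that a $\pm1$ variable with mean $u$ has divergence at most $u^2$ from a fair coin.

*The naive Bayes prior.* Under $\bar P_c$, the dependents are independent with means $\rho E[s_{c,i}\mid D]$. Let $P_+$ and $P_-$ be the distributions of the $m$ training values of $Y_i$ in class $c$ under the two signs. Then

$$E\bigl(E[s_{c,i}\mid D]^2\bigr)=\sum\frac{(P_+-P_-)^2}{2(P_++P_-)}\le\sum\bigl(\sqrt{P_+}-\sqrt{P_-}\bigr)^2=2-2(1-\rho^2)^{m/2}\le2m\rho^2 .$$

Thus $\Gamma\le2m\ell\rho^4\le384m\Delta^2/n$. Together with Equation 2, this proves the first bound. It applies to all four families, since each contains the naive Bayes models.

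*The other two priors.* Let $K$ be the number of classes that share a tree, so that $K=k$ for TAN and $K=1$ for multinets. Fix $c$, and let $\omega_{ij}=\Pr(J_{c,i}=j\mid D)$. Under $\bar P_c$, given source values $\mathbf x$, the dependents are independent with means $\rho\sum_j\mu_{ij}x_j$, where

$$\mu_{ij}=E\bigl[s_{c,i}\mathbf 1\{J_{c,i}=j\}\mid D\bigr],\qquad|\mu_{ij}|\le\omega_{ij}.$$

We average the squared means over the uniform $\mathbf x$. By symmetry among classes and among dependents, for any one $i$,

$$\Gamma\le\ell\rho^2\,E\sum_j\omega_{ij}^2=\ell\rho^2\,E\,\omega_{i,J_{c,i}}.\tag{3}$$

It remains to bound the posterior weight of the true parent.

Let $\mathbf z^j$ list the products $Y_iX_j$ over the $Km$ training examples of the classes that share the tree of $c$. Then $\omega_{ij}$ is proportional to $W(\mathbf z^j)$, where

$$W(\mathbf z)=\prod_{d}\ \frac12\sum_{s=\pm1}\ \prod_{t=1}^m(1+\rho sz_{dt})$$

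and $d$ ranges over those $K$ classes. For uniform $\mathbf z$, the variable $W$ has mean $1$ and second moment

$$\Lambda=\Bigl(\frac{(1+\rho^2)^m+(1-\rho^2)^m}2\Bigr)^K\le\cosh(m\rho^2)^K .$$

By symmetry, we may condition on $J_{c,i}=1$. Then $\mathbf z^1$ has density $W$ with respect to the uniform distribution, so $EW(\mathbf z^1)=\Lambda$. The vectors $\mathbf z^2,\ldots,\mathbf z^\ell$ are independent and uniform. By Chebyshev's inequality, $\sum_{j\ge2}W(\mathbf z^j)\ge(\ell-1)/2$ except with probability $4\Lambda/(\ell-1)$. Therefore

$$E\,\omega_{i,J_{c,i}}\le\frac{4\Lambda}{\ell-1}+\frac{2\Lambda}{\ell-1}\le\frac{12\Lambda}\ell .$$

Equations 2 and 3 now give

$$\Lambda\ge\frac{\log2}{72\rho^2}\ge\frac n{2500\Delta}\ge e^{L/2}.$$

Since $\log\cosh u\le\min(u,u^2/2)$, we obtain both $m\rho^2\ge L/(2K)$ and $m\rho^2\ge\sqrt{L/K}$. Hence $3m\rho^2\ge g(L/K)$, and the result follows from $\rho^2\le24\Delta/n$. ■

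## 4. Harmonic classifiers

### 4.1. The procedure

Both the edge weights and the log probabilities used in classification are sums of many logarithms of counts. Each logarithm is biased, and the biases accumulate. We use instead the harmonic numbers

$$h(b)=1+\tfrac12+\cdots+\tfrac1b,\qquad h(0)=0 .$$

**LEMMA 2** *Let $B$ be a sum of $M\ge1$ independent Bernoulli variables. Suppose that their means lie in $[\alpha,1-\alpha]$, have average $q$, and differ from each other by at most $\beta$. Then*

$$|E\,h(B)-h(M)-\log q|\le e^{-\alpha M}/\alpha+\beta^2/\alpha^4 .$$

Consider two attributes, with $v$ and $v'$ values, in one class. Let $p_{ab}$ be their joint distribution and $I$ their mutual information. From $M\ge2$ examples, with counts $N_{ab}$ and marginal counts $N_{a\cdot}$ and $N_{\cdot b}$, we form the empirical mutual information $\hat I$ and its harmonic version

$$\tilde I=\sum_{a,b:\,N_{ab}>0}\frac{N_{ab}}M\bigl[h(N_{ab}-1)-h(N_{a\cdot}-1)-h(N_{\cdot b}-1)+h(M-1)\bigr].$$

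Let $w$, $\hat w$, and $\tilde w$ be the averages of $I$, $\hat I$, and $\tilde I$ over $K$ classes, with $M$ examples from each. For $K=k$, the weight $\hat w$ is the empirical conditional mutual information used by `Construct-TAN`.

**LEMMA 3** *With $\kappa=\sum1/p_{ab}-\sum1/p_{a\cdot}-\sum1/p_{\cdot b}+1$,*

$$E\tilde I=I+O(e^{-\eta^2M}),\qquad E\hat I=I+\frac{(v-1)(v'-1)}{2M}+\frac\kappa{12M^2}+O(M^{-5/2}).$$

*For $t\ge1$, each of $\hat w$ and $\tilde w$ is, with probability at least $1-4e^{-t}$, within*

$$O\Bigl(\sqrt{\frac{wt}{KM}}+\frac{g(t/K)}M\Bigr)$$

*of its expectation.*

Both lemmas are proved in Appendix A.

Fix $0<\varepsilon<1$, and let $r=\lceil\varepsilon^{-1}\log(2/\varepsilon)\rceil$. We divide the examples of each class into two parts of size $M=\lfloor(m-r)/2\rfloor$ and a third part of size $r$. As before, $K=k$ for TAN and $K=1$ for multinets. Put

$$\tau=\frac{\lambda_1}M\,g\Bigl(\frac{\log n}K\Bigr)+\frac1n ,$$

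where $\lambda_1$ is a sufficiently large constant. The procedure `Construct-Harmonic` has five steps.

1. For each group of $K$ classes that share a tree, compute $\tilde w_e$ for every pair $e$ of attributes, using the first part of the data.

2. Find a spanning tree of maximum weight, and delete its edges of weight at most $9\tau/\eta^2$. The resulting forest is $F_c$ for every class $c$ in the group.

3. With $N_c(\cdot)$ denoting counts in the second part of class $c$, define
$$\begin{aligned}S_c(\mathbf x)={}&\sum_i\bigl[h(N_c(x_i))-h(M)\bigr]\\&+\sum_{\{i,j\}\in F_c}\bigl[h(N_c(x_i,x_j))-h(N_c(x_i))-h(N_c(x_j))+h(M)\bigr].\end{aligned}$$

4. Say that two classes *conflict* if some example in the third part of one of them scores at least as high under the other. Choose a maximal collection of disjoint conflicting pairs, and discard all classes in these pairs.

5. Assign $\mathbf x$ to a remaining class of highest score, or to class 1 if none remains.

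If the tree is given, we skip steps 1 and 2 and take $F_c=T_c$. For naive Bayes, we take $F_c$ to be empty. The procedure does not use $\Delta$.

The function $e^{S_c}$ factors over $F_c$, and its normalizing constant can be absorbed into the class prior. The output is therefore a naive Bayes, TAN, or multinet classifier, as appropriate. With $N=km$, the procedure takes $O(n^2N+nk^2)$ arithmetic operations, where the second term comes from step 4.

**THEOREM 3** *There is a constant $\lambda=\lambda(\eta,\varepsilon)$ with the following property. Suppose that the model is $\Delta$-separated, that $\Delta\ge\lambda\log k$, and that*

$$m\ge\lambda\Bigl(\log n+\frac{n\log k}{\Delta^2}+\frac n\Delta\,g\Bigl(\frac{\log n}K\Bigr)\Bigr).$$

*Then `Construct-Harmonic` has error at most $9\varepsilon$. For naive Bayes, and when the tree is given, the last term may be omitted.*

We prove the theorem in the next three subsections. We always take $M$ to be at least a sufficiently large multiple of $\log n$.

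### 4.2. The forest

Define the *strength* of the edge into $A_i$ in class $c$ as

$$\beta_{c,i}=\max_{a,a',b}|\theta_{c,i}(b\mid a)-\theta_{c,i}(b\mid a')| .$$

Let $\delta_c$ be the sum of $\beta_{c,i}^2$ over the edges of $T_c$ that are missing from $F_c$. For naive Bayes and for a given tree, $\delta_c=0$.

**LEMMA 4** *Consider a group of $K$ classes with common tree $T$. With probability at least $1-\varepsilon$, the forest found in step 2 is contained in $T$, and the average of $\delta_c$ over the group is at most $40n\tau/\eta^4$.*

**Proof:** Write $\alpha=\eta^2$. Apply Lemma 3 with $t=\log(4n^2/\varepsilon)$, and bound its square root term by $\alpha w/4+O(t/(KM))$. With probability at least $1-\varepsilon$, every pair $e$ satisfies

$$|\tilde w_e-w_e|\le\alpha w_e/4+\tau.\tag{4}$$

We assume this from now on.

Let $f=\{i,j\}$ be a pair outside $T$, and let $e=\{u,u'\}$ be an edge on the path joining its ends. Name the vertices so that they occur in the order $i,u,u',j$, with $u'\ne j$. In each class, every value of $A_j$ has probability at least $\alpha$ given any value of $A_{u'}$. The channel from $A_{u'}$ to $A_j$ is thus a mixture of a constant channel, with weight $\alpha$, and some other channel. Convexity and data processing give

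$$I(A_i;A_j)\le I(A_u;A_j)\le(1-\alpha)I(A_u;A_{u'}).$$

Hence $w_f\le(1-\alpha)w_e$. Equation 4 then gives $\tilde w_e-\tilde w_f\ge\alpha w_e/2-2\tau$, so that

$$w_e>4\tau/\alpha\quad\text{implies}\quad\tilde w_e>\tilde w_f.\tag{5}$$

Suppose that the forest contains a pair $f\notin T$. Then $\tilde w_f>9\tau/\alpha$, so $w_f>4\tau/\alpha$ by Equation 4. Every edge on its path has at least this true weight. By Equation 5, $f$ is the strictly lightest edge of a cycle, and cannot belong to a maximum spanning tree. Thus the forest is contained in $T$.

Now let $e\in T$ have $w_e>20\tau/\alpha$. By Equation 5, it is the strictly heaviest pair across the cut that it defines in $T$, so it enters the spanning tree. By Equation 4, it is not deleted. The missing edges therefore have total true weight at most $20n\tau/\alpha$.

Finally, consider an edge with mutual information $I$ in class $c$. Pinsker's inequality gives $|p_{ab}-p_{a\cdot}p_{\cdot b}|\le\sqrt{I/2}$. Dividing by $p_{a\cdot}\ge\eta$, we find that its squared strength is at most $2I/\eta^2$. ■

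### 4.3. The scores

We cannot simply show that $S_c$ is close to $\log P_c$. Many missing edges may leave the same parent, and the sampling error in that parent then moves all their terms together. We absorb this error into a distribution that depends on the sample.

Fix a class and drop its subscript. Call the second part of its data *regular* if every joint value on every edge of $T$ occurs at least $\eta^2M/2$ times. By the Chernoff bound, regularity fails with probability at most $n\eta^{-2}e^{-\eta^2M/8}\le\varepsilon$.

**LEMMA 5** *Fix a forest $F\subseteq T$. There is a distribution $Q$, depending on the second part of the data, that always satisfies*

$$\sum_{\mathbf x}\frac{Q(\mathbf x)^2}{P(\mathbf x)}\le e^{\delta/\eta^2},\qquad\sum_{\mathbf x}\frac{P(\mathbf x)^2}{Q(\mathbf x)}\le e^{\delta/\eta^2}.\tag{6}$$

*Moreover, for every fixed $\mathbf x$ and $u>0$,*

$$\Pr\bigl(\text{regular, and }|S(\mathbf x)-\log Q(\mathbf x)|>u+1+\delta/\eta^4\bigr)\le2e^{-\eta^6Mu^2/(32n)}.\tag{7}$$

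**Proof:** Number the attributes so that parents precede children. View the examples $\mathbf a^1,\ldots,\mathbf a^M$ as the rows of a matrix. If the edge into $A_i$ is missing from $F$, let

$$q_i(\mathbf x)=\frac1M\sum_{t=1}^M\theta_i(x_i\mid a^t_{\pi(i)}).$$

For all other $i$, let $q_i(\mathbf x)$ be the true factor $\theta_i(x_i\mid x_{\pi(i)})$. Then $Q=\prod_iq_i$ is a Bayesian network with entries at least $\eta$.

To prove Equation 6, sum out $x_n,\ldots,x_1$ in that order. An unchanged factor contributes $1$. For any value of the parent, a changed factor contributes

$$\sum_{x_i}\frac{q_i^2}{\theta_i}=1+\sum_{x_i}\frac{(q_i-\theta_i)^2}{\theta_i}\le1+\frac{\beta_i^2}{\eta^2}.$$

The same holds with $q_i$ and $\theta_i$ exchanged.

For Equation 7, we select a set of rows for each $i$. If the edge into $A_i$ is in $F$, select the rows that agree with $\mathbf x$ at the parent. Otherwise, and for the root, select all rows. Let $M_i$ be the number of selected rows, and let $B_i$ be the number of these with $A_i=x_i$. Regrouping the terms of the score gives

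$$S(\mathbf x)=\sum_i\bigl[h(B_i)-h(M_i)\bigr].$$

Let $E_i$ denote expectation given the first $i-1$ columns. Given these columns, $B_i$ is a sum of $M_i$ independent Bernoulli variables, whose means lie in $[\eta,1-\eta]$ and average to $q_i(\mathbf x)$. The means differ by at most $\beta_i$ for a missing edge, and are equal otherwise.

Put $b_0=\lfloor\eta^3M/4\rfloor$ and $h^*(b)=h(\max(b,b_0))$. Changing $b$ by one changes $h^*(b)$ by at most $4/(\eta^3M)$. Reveal the matrix entry by entry, one column after another. This expresses

$$\zeta=\sum_i\bigl[h^*(B_i)-E_ih^*(B_i)\bigr]$$

as a sum of $nM$ martingale differences, each bounded by $4/(\eta^3M)$. By Azuma's inequality, $\Pr(|\zeta|>u)$ is at most the right side of Equation 7.

It remains to compare $\zeta$ with $S-\log Q$ on a regular sample. There $M_i\ge B_i\ge\eta^2M/2$, so $h^*(B_i)=h(B_i)$. Also $E_iB_i\ge\eta^3M/2\ge2b_0$, and the Chernoff bound gives

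$$0\le E_i[h^*(B_i)-h(B_i)]\le h(M)e^{-\eta^3M/16}.$$

Applying Lemma 2 to each $B_i$, we obtain

$$|S(\mathbf x)-\log Q(\mathbf x)-\zeta|\le nh(M)e^{-\eta^3M/16}+\frac n\eta e^{-\eta^3M/2}+\frac\delta{\eta^4}\le1+\frac\delta{\eta^4}.\qquad■$$

### 4.4. The error of the classifier

In a TAN model, an edge that matters to only a few classes may be missed. Those classes then have inaccurate scores, and may attract examples from other classes. Step 4 limits this damage.

**Proof of Theorem 3:** Call a class $c$ *good* if $F_c\subseteq T_c$, $\delta_c\le\eta^4\Delta/10$, and the second part of its data is regular. For large $\lambda$, the hypotheses give $40n\tau/\eta^4\le\varepsilon\eta^4\Delta/10$. By Lemma 4, Markov's inequality, and the bound on regularity, the expected number of classes that are not good is at most $3\varepsilon k$.

Condition on the first part of the data. Let $c\ne d$ satisfy the first two conditions of goodness, and let $\mathbf x\sim P_c$ be independent of the second part. We write

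$$\frac{Q_d}{Q_c}=\frac{P_c}{Q_c}\cdot\Bigl(\frac{Q_d^2}{P_dP_c}\Bigr)^{1/2}\cdot\sqrt{\frac{P_d}{P_c}} .$$

By Equation 6, both $P_c/Q_c$ and $Q_d^2/(P_dP_c)$ have expectation at most $e^{\Delta/10}$ under $P_c$. By separation, $\sqrt{P_d/P_c}$ has expectation at most $e^{-\Delta}$. We apply Markov's inequality three times. Except with probability $3e^{-\Delta/10}$,

$$\log Q_d(\mathbf x)-\log Q_c(\mathbf x)\le0.2\Delta+0.1\Delta-0.9\Delta=-0.6\Delta .$$

Next, apply Equation 7 to both classes with $u=\Delta/10$. Since $\Delta\ge20$, the deviation allowed there is at most $\Delta/4$. Consequently,

$$\Pr\bigl(c\text{ and }d\text{ are good, and }S_d(\mathbf x)\ge S_c(\mathbf x)\bigr)\le3e^{-\Delta/10}+4e^{-\Omega(M\Delta^2/n)}\le\frac\varepsilon{rk^2}$$

for large $\lambda$. Except with probability $\varepsilon$, therefore, no two good classes conflict. In that case each discarded pair contains a class that is not good. The expected fraction of discarded classes is thus at most $6\varepsilon+\varepsilon=7\varepsilon$.

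Finally, condition on the scores. For a set $G$ of classes and $c\in G$, let $e_c(G)$ be the probability under $P_c$ that another member of $G$ scores at least as high as $c$. The probability that $G$ contains no conflict is

$$\prod_{c\in G}(1-e_c(G))^r\le\exp\Bigl(-r\sum_{c\in G}e_c(G)\Bigr).$$

Except with probability $2^ke^{-r\varepsilon k}\le\varepsilon$, every conflict-free set has $\sum_{c\in G}e_c(G)\le\varepsilon k$. The remaining classes form such a set, by the maximality in step 4. They contribute at most $2\varepsilon$ to the error, for a total of $9\varepsilon$. ■

## 5. The maximum likelihood tree

`Construct-TAN` returns a maximum spanning tree for the weights $\hat w$. By Lemma 3, the bias of these weights varies from pair to pair and does not shrink as classes are added. We now show that a single irrelevant attribute can attract every edge. In this section, a classifier breaks ties in favor of the smallest class index.

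**THEOREM 4** *There are absolute constants $m_0$ and $\lambda$ with the following property. Let $\Delta\ge5\log k$ and $m\ge m_0$, and suppose that either*

*(a) $m\le n/(\lambda\Delta)$ and $k\ge\lambda\log n$, or*

*(b) $m^2\le n/(\lambda\Delta)$ and $k\ge\lambda m^2\log n$.*

*Then there is a $\Delta$-separated TAN model, with table entries at least $1/4$, on which the following holds with probability at least $9/10$. Every TAN classifier on the tree returned by `Construct-TAN`, whatever its parameters, misclassifies a fresh example with probability at least $\frac12-\frac1{2k}$. In case (a), one attribute is ternary and the others are binary. In case (b), all attributes are binary.*

**Proof:** For large $\lambda$, the assumptions of Section 3.1 hold. In Equation 1, take $J_{c,i}=i$, and use Lemma 1 to fix signs that give separation. Replace one spare attribute by an attribute $Z$ that is independent of the class and of all other attributes. In case (a), $Z$ is uniform on three values. In case (b), it takes two values, with probabilities $1/4$ and $3/4$. The separation is unchanged.

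We apply Lemma 3 with $\eta=1/4$, $M=m$, and $K=k$. A pair that avoids $Z$ has uniform marginals and correlation $0$ or $\pm\rho$. For such a pair, $I\le\rho^2$ and $\kappa\le16/(1-\rho^2)-7\le10$. A pair that contains $Z$ has $I=0$, and in case (b) it has $\kappa=13$. Recall that $\rho^2\le24\Delta/n$. For large $m_0$ and $\lambda$, the expected weight of each pair containing $Z$ exceeds that of each other pair by at least

$$\frac1{2m}-\rho^2-O(m^{-2})\ge\frac1{4m}\qquad\text{in case (a),}$$

$$\frac3{12m^2}-\rho^2-O(m^{-5/2})\ge\frac1{8m^2}\qquad\text{in case (b).}$$

All true weights are at most $\rho^2\le1/m$. With $t=\log(40n^2)$, Lemma 3 shows that, with probability at least $9/10$, all empirical weights are within $O(g(t/k)/m)$ of their means. By the condition on $k$, this is less than half the gap. The maximum spanning tree is then the star centered at $Z$.

Let $B$ be any TAN network on this star, and let $\mathbf x$ denote the values of the attributes other than $Z$. Whichever root is chosen,

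$$P_B(c,z,\mathbf x)=P_B(c,z)\prod_iP_B(x_i\mid c,z).$$

The product $G_c(z)=P_B(c,z,\mathbf x)P_B(c,z,-\mathbf x)$ therefore does not depend on $\mathbf x$.

Fix $z$. Suppose that class $c$ is predicted at both $\mathbf x$ and $-\mathbf x$, and that a class $d>c$ is predicted at both $\mathbf x'$ and $-\mathbf x'$. The first assumption gives $G_c(z)\ge G_d(z)$, and the second gives $G_d(z)>G_c(z)$, a contradiction. Hence at most one class is ever predicted at two opposite points.

Each $P_c(\mathbf x\mid z)$ is invariant under $\mathbf x\mapsto-\mathbf x$. Given $z$, every other class is thus recognized with probability at most $1/2$. The accuracy is at most $\frac1k\bigl(1+\frac{k-1}2\bigr)=\frac12+\frac1{2k}$. ■

**COROLLARY 1** *Under the conditions of Theorem 1, consider any learner that outputs a TAN classifier on the tree returned by `Construct-TAN`. There is a constant $c_0>0$ such that its worst-case error on $\Delta$-separated TAN models exceeds $1/10$ whenever*

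$$m_0\le m\le c_0\,\frac n\Delta\Bigl(1+\frac{\log n}k\Bigr).$$

**Proof:** Take $\lambda$ from Theorem 4. Apply case (a) of that theorem if $k\ge\lambda\log n$, and Theorem 2 otherwise. ■

For $k=n$ and $\Delta=\sqrt n$, the maximum likelihood tree thus fails with order $\sqrt n$ examples per class, while `Construct-Harmonic` succeeds with $O(\log n)$. With binary attributes only, case (b) gives failure at order $n^{1/4}$. In that case every edge adds the same number of parameters. A penalty on this number, as in the minimum description length score, lowers all weights equally. The best forest is then part of the same star, and the same bound on the error applies.

## 6. Discussion

### 6.1. Related work

Bhattacharyya et al. (2021) and Daskalakis and Pan (2021) give nearly optimal and optimal sample bounds for learning a tree distribution with the Chow–Liu algorithm. They need no lower bound on the table entries. Estimating every class to constant accuracy does yield a good classifier, but it takes at least order $n$ examples per class, which exceeds the rates of Table 1 when $\Delta$ is large. Their lower bounds concern the distribution or the tree, and do not apply to a learner that only classifies. Bresler and Karzand (2020) show that weak edges need not be recovered in order to estimate low-order marginals. Our division into strong and weak edges follows theirs, and thresholding the Chow–Liu tree was analyzed by Tan et al. (2011).

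The closest work on classification concerns Gaussian classes that differ in their means. Fan and Fan (2008) study how estimation noise accumulates over many attributes. Ingster et al. (2009) and Jin (2009) find sharp limits for two classes when the useful attributes are rare and weak, and our second moment calculation is in the style of their lower bounds. Abramovich and Pensky (2019) observe that many classes make feature selection easier. Their conditions contain the Gaussian counterparts of both $n\log k/\Delta^2$ and $g(\log n/k)$. The latter appears as a sufficient condition for recovering all relevant features, when each is assumed strong enough. We therefore regard the naive Bayes rate as a discrete version of known results.

Our contribution lies in the bounds for trees. These include the necessity of the structural terms for classification itself, their sufficiency with arbitrary degrees and arbitrarily weak edges, and the separations among TAN, multinets, and the maximum likelihood tree.

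Jiao et al. (2014) proposed replacing empirical mutual information in TAN by a less biased estimator, and reported gains in experiments. Theorems 3 and 4 show that removing the bias can change the sample complexity by a polynomial factor, even for binary attributes. Estimators of entropy based on harmonic numbers are well known (Grassberger, 1988; Zhang, 2012). The expansion of $E\hat I$ in Lemma 3 is due to Miller (1955) and Harris (1975), and we derive it only for completeness. Its first term accounts for the familiar preference for attributes with many values. The persistence of bias over many small groups is the phenomenon of Neyman and Scott (1948). Canonne et al. (2018) likewise sum unbiased statistics over the values of a conditioning variable, in order to test conditional independence.

### 6.2. Assumptions and remaining gaps

Some condition on the tables is needed for the upper bounds. Let $A_i=1$ exactly when $i\le V$, for a random position $V\in\{1,\ldots,n\}$. Any distribution of $V$ gives a chain network. Let $V$ be uniform on a randomly chosen half of the positions in one class, and on the other half in the other class. The two classes are $\Delta$-separated for every $\Delta$. Yet if $m=o(n)$, the test position is almost always new, and its class is then almost a fair coin given the data. Every learner has error $1/2-o(1)$, even with the tree given.

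Two gaps remain within our setting. The upper bounds have an additive $O(\log n)$ that the lower bounds lack. They also have $\log n$ where the lower bounds have $\log(n/\Delta)$, which matters when $\Delta=n^{1-o(1)}$.

We have not optimized the dependence on $\eta$, and the constants are too large to guide practice directly. The upper bounds also assume balanced classes and a correctly specified model. The lower bounds hold for any larger family of distributions.

## 7. Conclusions

For well-separated classes with table entries bounded away from zero, the main statistical cost of augmenting naive Bayes can lie in finding the edges. With few classes this cost can be a polynomial factor, and no scoring function avoids it. With many classes, a shared tree can be found at no extra cost in order of magnitude, which gives TAN a provable advantage over multinets. Maximum likelihood realizes little of this advantage. A spanning tree computed from harmonic weights, followed by harmonic scores and a validation step, attains it up to the gaps stated above.

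## Appendix A

### Harmonic numbers and mutual information

**Proof of Lemma 2:** Let $p_1,\ldots,p_M$ be the means. From $h(b)=\int_0^1(1-(1-s)^b)\,ds/s$, we get

$$E\,h(B)=\int_0^1\Bigl(1-\prod_t(1-p_ts)\Bigr)\frac{ds}s .$$

If all the means equal $q$, the substitution $u=qs$ gives

$$E\,h(B)-h(M)=\log q+\int_q^1(1-u)^M\frac{du}u .$$

The last integral lies between $0$ and $e^{-\alpha M}/\alpha$.

In general, the second derivative of $p\mapsto\log(1-ps)$ lies in $[-s^2/\alpha^2,0]$ on the relevant range. Expanding around $q$, the linear terms cancel, and we find

$$0\le(1-qs)^M-\prod_t(1-p_ts)\le e^{-\alpha Ms}\,\frac{M\beta^2s^2}{2\alpha^2}.$$

Dividing by $s$ and integrating shows that unequal means change $E\,h(B)$ by at most $\beta^2/(2\alpha^4M)$. ■

**Proof of Lemma 3:** The statistic $\tilde I$ is the average, over the $M$ examples, of the bracket in its definition evaluated at the cell of that example. Condition on one example lying in cell $(a,b)$. Then $N_{ab}-1$, $N_{a\cdot}-1$, and $N_{\cdot b}-1$ are binomial, with $M-1$ trials and probabilities $p_{ab}$, $p_{a\cdot}$, and $p_{\cdot b}$. Lemma 2, with $\alpha=\eta^2$ and $\beta=0$, shows that the bracket has conditional mean $\iota_{ab}+O(e^{-\eta^2M})$, where

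$$\iota_{ab}=\log\frac{p_{ab}}{p_{a\cdot}p_{\cdot b}} .$$

Averaging over the cell gives the formula for $E\tilde I$.

Let $\gamma_0$ be Euler's constant. Put $\varphi(0)=0$ and $\varphi(b)=b(\log b+\gamma_0-h(b-1))$ for $b\ge1$. By the standard expansion of the harmonic numbers, $\varphi(b)=\frac12+\frac1{12b}+O(b^{-3})$, so $\varphi$ is bounded. The definitions give

$$\hat I-\tilde I=\frac1M\Bigl[\sum_{a,b}\varphi(N_{ab})-\sum_a\varphi(N_{a\cdot})-\sum_b\varphi(N_{\cdot b})+\varphi(M)\Bigr].\tag{A.1}$$

Let $B$ be binomial with $M$ trials and probability $q\ge\eta^2$. Then $B\ge Mq/2$ except with probability $e^{-\Omega(M)}$, and $E|B-Mq|\le\sqrt M$. Hence

$$E\varphi(B)=\frac12+\frac1{12Mq}+O(M^{-3/2}).$$

Substituting in Equation A.1 gives the formula for $E\hat I$.

For the deviation bound, let $\hat p$ be the empirical table, and let subscripts $1$ and $2$ denote marginals. We have the identity

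$$\hat I-I=\sum_{a,b}(\hat p_{ab}-p_{ab})\iota_{ab}+KL(\hat p\|p)-KL(\hat p_1\|p_1)-KL(\hat p_2\|p_2).$$

Call the first sum $V$. Each of the three divergences is at most $\|\hat p-p\|_2^2/\eta^2$. By Equation A.1, each of $\hat I$ and $\tilde I$ can therefore be written as $I+V+V'$, with

$$|V'|=O\bigl(\|\hat p-p\|_2^2+1/M\bigr).$$

Both $p_{ab}$ and $p_{a\cdot}p_{\cdot b}$ are at least $\eta^2$, so Pinsker's inequality gives $|\iota_{ab}|=O(\sqrt I)$. Thus $V$ is an average of $M$ independent centered variables of size $O(\sqrt I)$. By Hoeffding's inequality, its average over the $K$ classes is $O(\sqrt{wt/(KM)})$ in absolute value, except with probability $2e^{-t}$.

Hoeffding's inequality, applied to each cell, also gives $\Pr(M|V'|>u)=O(e^{-\Omega(u)})$. The variables $MV'$ of the $K$ classes are thus independent and uniformly subexponential. By Bernstein's inequality (Vershynin, 2018, Section 2.8), the average of $K$ such variables is within $O(g(t/K))$ of its mean, except with probability $2e^{-t}$. Dividing by $M$ and adding the two bounds completes the proof. ■
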